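# A Short Proof That AdaBoost Need Not Maximize the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rudin, Daubechies, and Schapire showed that AdaBoost can fail to converge to a maximum margin classifier, even when it selects the best weak classifier at every iteration. Their proof solves for a limit cycle and then analyzes its stability. We show that both steps can be omitted. If the weights of the training examples are left unnormalized, a short induction on integers determines the whole run of the algorithm, starting from the uniform distribution.

We give the argument first for a new example, where it takes a few lines and no ties occur. We then give it for the original $8\times 8$ matrix, where the margin tends to $1/3$ although $3/8$ is attainable. A generalization of the new example shows that the Rätsch–Warmuth lower bound on AdaBoost's margin is tight even for an optimal weak learner.

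**Keywords:** boosting, AdaBoost, margins, dynamics, Fibonacci recurrence

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a weighted vote of "weak" classifiers. It keeps a weight on each training example, selects a weak classifier with small weighted error, and shifts weight toward that classifier's mistakes. The *margin* of the vote measures how decisively it wins on its worst training example. Schapire et al. (1998) connected large margins with good generalization, and proved that AdaBoost asymptotically attains at least half of the maximum margin. Rätsch and Warmuth (2005) sharpened this guarantee. Does AdaBoost always attain the maximum?

Rudin, Daubechies, and Schapire (2004, Theorem 7) showed that it does not. For a certain $8\times8$ input matrix, they exhibit a 3-cycle of weight vectors with coordinates in $\mathbb{Q}(\sqrt5)$, and they compute 24 edges to check that only three weak classifiers are selected along it. The cycle gives one example weight zero, so an actual run can only approach it. They therefore also use the stability of a manifold of cycles, obtained by a perturbation calculation (their Theorem 3 and Appendix B). Convergence to the cycle from the usual starting point is stated, and illustrated numerically. We know of no simpler proof in the literature.

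We keep their plan of confining AdaBoost to three weak classifiers, but we follow the actual run instead of its limit. Without normalization, the errors of these three classifiers obey a Fibonacci-type recurrence, and one inequality excludes all other classifiers at once. No cycle has to be found, nothing is linearized, and the starting point is simply the base case of an induction.

Several ingredients have appeared before. It is classical that AdaBoost's update gives the classifier just selected an error of exactly $1/2$. The $8\times 8$ matrix and its maximum margin vote are due to Rudin et al. (2004), who also found the golden ratio in AdaBoost's dynamics. Snedeker (2022) explains that ratio through continued fractions, and, as we recall, Belanich and Ortiz (2012) use Fibonacci-type sequences in the case where each classifier makes a single mistake. Our new examples are products of two learning problems, with repeated examples encoding the initial weights. Wang (2026) uses both devices in a computer-assisted proof that AdaBoost need not cycle. In that work the two factors compete forever, whereas here one factor is never selected.

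Section 2 fixes notation, and Section 3 rewrites AdaBoost without normalization. Section 4 gives the new example, and Section 5 proves the theorem for the original matrix. Each of these two proofs relies only on Sections 2 and 3. The rest is supplementary: Section 6 recovers the limit cycle and its stability, and Section 7 determines how small the margin can be.

## 2. Notation and a Review of AdaBoost

There are $m$ training examples and $n$ weak classifiers. The input is a matrix $\mathbf M\in\{-1,1\}^{m\times n}$, with $M_{ij}=-1$ when classifier $j$ misclassifies example $i$. We describe column $j$ by its *error set*
$$E_j=\{i: M_{ij}=-1\},$$
which is always assumed nonempty. For a nonzero coefficient vector $\boldsymbol\lambda\ge \mathbf 0$, we have
$$(\mathbf M\boldsymbol\lambda)_i=\|\boldsymbol\lambda\|_1-2\sum_{j:\,i\in E_j}\lambda_j. \tag{1}$$
The *margin* is $\mu(\boldsymbol\lambda)=\min_i(\mathbf M\boldsymbol\lambda)_i/\|\boldsymbol\lambda\|_1$, and $\rho$ denotes its maximum value. All our matrices have $\rho>0$.

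The *edge* of classifier $j$ under a distribution $\mathbf d$ on the examples is $(\mathbf d^T\mathbf M)_j$. Since a minimum is at most an average, every $\mathbf d$ satisfies
$$\rho\le\max_j(\mathbf d^T\mathbf M)_j. \tag{2}$$

AdaBoost in the *optimal* case starts from $\boldsymbol\lambda_1=\mathbf 0$ and repeats the following steps for $t=1,2,\dots$

1. Let $\mathbf d_t$ be the distribution with $d_{t,i}$ proportional to $e^{-(\mathbf M\boldsymbol\lambda_t)_i}$.
2. Select a classifier $j_t$ of largest edge under $\mathbf d_t$, and call this edge $r_t$.
3. Obtain $\boldsymbol\lambda_{t+1}$ by adding $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$ to coordinate $j_t$ of $\boldsymbol\lambda_t$.

Here $0<r_t<1$, by (2) and because error sets are nonempty, so each $\alpha_t$ is positive and finite.

In a vote of three classifiers, one of them holds at least a third of the total coefficient, and it misclassifies some example. Applying (1) to that example gives
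$$\mu(\boldsymbol\lambda)\le \tfrac13\quad\text{if $\boldsymbol\lambda$ has at most three nonzero coordinates.} \tag{3}$$

## 3. The Iterated Map Without Normalization

Define the *weight* of example $i$ at iteration $t$ by
$$w_{t,i}=\exp\Big(2\sum_{j:\,i\in E_j}\lambda_{t,j}\Big), \tag{4}$$
and let $w_t(E)$ be the total weight of a set $E$. All weights start at 1. By (1), $\mathbf w_t$ is proportional to $\mathbf d_t$, so a largest edge corresponds to a lightest error set. Step 3 multiplies the weights in $E=E_{j_t}$ by
$$e^{2\alpha_t}=\frac{1+r_t}{1-r_t}=\frac{w_t(E^c)}{w_t(E)}$$
and changes no other weight. Thus AdaBoost is the following rule.

> **Iterated map.** Select a lightest error set. Multiply its weights by a common factor, so that it weighs as much as its complement.

## 4. The Simplest Case: Three Bands and Four Strips

Take as training examples the 24 pairs $(a,b)$ with $a\in\{1,\dots,6\}$ and $b\in\{1,\dots,4\}$. There are seven error sets: the three *bands*
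$$\{a=1\},\qquad \{a=2,3\},\qquad\{a=4,5,6\},$$
and the four *strips* $\{b=1\},\dots,\{b=4\}$.

**Theorem 1** *For this $24\times7$ matrix, $\rho\ge1/2$. Optimal AdaBoost never encounters a tie, and $\mu(\boldsymbol\lambda_t)\le 1/3$ for all $t\ge2$.*

**Proof** Every example lies in exactly one strip, so equal coefficients on the four strips give margin $1/2$.

We claim that at every iteration the weights do not depend on $b$, and the three bands weigh $x$, $y$, $x+y$ in some order, with $0<x<y$. Initially they weigh $4,8,12$. If the claim holds at some iteration, each strip carries a quarter of the total weight, which is $(x+y)/2>x$. So the band of weight $x$ is the unique lightest error set. After it is rescaled, the weights still do not depend on $b$, and the bands weigh
$$y,\qquad x+y,\qquad y+(x+y).$$
This proves the claim. Only the three bands are ever selected, and (3) applies. ■

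This already shows that optimal AdaBoost need not maximize the margin. The strips make the better vote, but at each iteration some band is the better individual classifier.

## 5. Optimal AdaBoost Misses the Maximum Margin for the 8 × 8 Matrix

The same reasoning proves Theorem 7 of Rudin et al. (2004) for their own matrix.

**Theorem 2** *Let*
$$\mathbf M=\begin{bmatrix}
-1&1&1&1&1&-1&-1&1\\
-1&1&1&-1&-1&1&1&1\\
1&-1&1&1&1&-1&1&1\\
1&-1&1&1&-1&1&1&1\\
1&-1&1&-1&1&1&1&-1\\
1&1&-1&1&1&1&1&-1\\
1&1&-1&1&1&1&-1&1\\
1&1&1&1&-1&-1&1&-1
\end{bmatrix}.$$
*Run optimal AdaBoost from $\boldsymbol\lambda_1=\mathbf 0$, breaking the tie at the first iteration by $j_1=1$. Then no further tie occurs, and*
$$\mu(\boldsymbol\lambda_t)\le\tfrac13<\tfrac38=\rho\qquad\text{for all }t\ge2.$$
*Moreover, $\mu(\boldsymbol\lambda_t)\to1/3$.*

**Proof** The first three error sets are disjoint, and we call them *blocks*:
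$$E_1=\{1,2\},\qquad E_2=\{3,4,5\},\qquad E_3=\{6,7\}.$$
Each of the other five meets two blocks:
$$\{2,5\},\quad\{2,4,8\},\quad\{1,3,8\},\quad\{1,7\},\quad\{5,6,8\}.$$

*Only blocks are selected.* Every error set has at least two elements, so $j_1=1$ is an optimal choice. It gives $\mathbf w_2=(3,3,1,1,1,1,1,1)$. Now $E_3$ weighs 2 and every other error set weighs at least 3, so $j_2=3$ and $\mathbf w_3=(3,3,1,1,1,5,5,1)$.

We claim that for all $t\ge3$, example 8 has weight 1, the weights are constant on each block, and the three blocks have integer weights $x<y<z$ satisfying
$$z=x+y+1,\qquad \tfrac32x<y\le2x. \tag{5}$$
At $t=3$ we have $(x,y,z)=(3,6,10)$. Suppose the claim holds at iteration $t$. The blocks have sizes $2,3,2$, so any set meeting two of them weighs at least
$$\min\Big\{\frac x2+\frac y3,\ \frac x3+\frac y2\Big\}=\frac x2+\frac y3>x. \tag{6}$$
Hence the block of weight $x$ is the unique lightest error set. After it is rescaled, the blocks weigh $y$, $z$, $y+z+1$. These integers satisfy (5) again: $z>\frac32y$ because $x\ge y/2$, and $z\le 2y$ because $x+1\le y$. The claim follows, and (3) gives $\mu(\boldsymbol\lambda_t)\le1/3$.

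*A larger margin is possible.* The vector $\boldsymbol\lambda=(2,3,4,1,2,2,1,1)^T$ has $\|\boldsymbol\lambda\|_1=16$, and every entry of $\mathbf M\boldsymbol\lambda$ is 6. So $\rho\ge3/8$, and AdaBoost does not converge to a maximum margin solution.

*The two constants are exact.* Under $\mathbf d=(2,3,2,1,2,2,3,1)^T/16$ every edge is $3/8$, so $\rho=3/8$ by (2). Along the run, the integer $x$ strictly increases, and by (5) examples $1,\dots,7$ all have weights in $[x/3,\,2x]$. By (4), $\lambda_{t,j}=\frac12\ln x+O(1)$ for $j=1,2,3$. Therefore $\boldsymbol\lambda_t/\|\boldsymbol\lambda_t\|_1$ tends to $(\frac13,\frac13,\frac13,0,\dots,0)^T$, whose margin is $1/3$. ■

The set of weak classifiers is often assumed to be closed under negation. This adds the complements of the error sets, and it affects neither theorem. In Theorem 1, each complement carries at least half of the total weight. In Theorem 2, each complement weighs at least 5 at $t=1,2$, and afterwards (6) excludes it because it meets two blocks. Its edge under the distribution $\mathbf d$ above is $-3/8$, so $\rho$ is unchanged.

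## 6. Cycles and Stability

The limit cycle played no part in the proof, but it can now be read off. By (5), the successive values of $x+1$ are the Lucas numbers $4,7,11,18,\dots$, each the sum of the previous two. Hence $y/x$ and $z/y$ tend to the golden ratio. The total weight is $2z$, so the normalized block weights tend to
$$\frac{3-\sqrt5}4,\qquad\frac{\sqrt5-1}4,\qquad\frac12,$$
while the classifiers are selected in the order $1,3,2,1,3,2,\dots$. This is the cycle in Equation (7) of Rudin et al. (2004).

The same induction, with a little slack, shows that this behavior survives perturbation. Write $s$ for the weight of example 8. Suppose that every example in a block $E_j$ carries at least the fraction $0.99/|E_j|$ of that block's weight, and that
$$z=x+y+s,\qquad s\le x/5,\qquad 1.55\le y/x\le1.8 .$$
A set meeting two blocks then weighs at least $0.99\,(1/2+1.55/3)\,x>x$, so the lightest block is selected. The conditions are preserved, since $s$ and the fractions within blocks do not change, and
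$$1.55<1+\frac1{1.8}\le \frac zy\le1+\frac{1.2}{1.55}<1.8 .$$

The run of Theorem 2 satisfies all the inequalities strictly at $t=4$, where $(x,y,z,s)=(6,10,17,1)$. The equation for $z$ holds automatically once a block has been rescaled. Since the choices at $t=2,3$ were strict, continuity shows that the conditions hold at $t=4$ for every run that starts with weights sufficiently near uniform and has $j_1=1$. Along such a run, $x+s$ obeys the Fibonacci recurrence. So it too converges to a 3-cycle, with limiting margin $1/3$.

## 7. Generalization to More Bands and Strips

Rätsch and Warmuth (2005) proved that AdaBoost's asymptotic margin is at least $\Upsilon(\rho)$, where
$$\Upsilon(r)=\frac{-\ln(1-r^2)}{\ln\frac{1+r}{1-r}} .$$
Rudin, Schapire, and Daubechies (2007) showed that this bound is tight in the non-optimal case, where the weak learner need not return a classifier of largest edge. The construction of Section 4 extends to give tightness in the optimal case, which we have not seen stated before.

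**Theorem 3** *Let $\rho\in(0,1)$ be rational and let $\varepsilon>0$. There is a matrix with maximum margin $\rho$ for which optimal AdaBoost never encounters a tie, and $\mu(\boldsymbol\lambda_t)<\Upsilon(\rho)+\varepsilon$ for all $t\ge2$.*

Appendix A contains the proof. Since $\Upsilon(\rho)/\rho\to1/2$ as $\rho\to0$, optimal AdaBoost can lose arbitrarily close to half of the maximum margin.

## 8. Conclusions

To see that AdaBoost can miss the maximum margin, it is enough to know which weak classifiers it selects. The limit of its weight vectors is not needed. With unnormalized weights, these selections follow from an integer recurrence and one inequality, both for the original $8\times8$ matrix and for a new example without ties.

The matrices of Theorem 3 are very large. How many training examples are needed for optimal AdaBoost's margin to stay within $\varepsilon$ of $\Upsilon(\rho)$? We leave this question open.

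## Appendix A. Proof of Theorem 3

We use $p$ overlapping bands, with each example lying in $k$ of them. For $k=1$, the bands follow the dynamics studied by Rudin et al. (2004, Section 5).

*Parameters.* The number $\Upsilon(\tanh\alpha)=(\ln\cosh\alpha)/\alpha$ is the average of $\tanh$ over $[0,\alpha]$. So $\Upsilon$ is continuous and strictly increasing, with $0<\Upsilon(r)<r$. We may therefore choose $r\in(\rho,1)$ and integers $1\le k<p/2$ with
$$\Upsilon(r)=1-2k/p<\min\{\rho,\ \Upsilon(\rho)+\varepsilon\}.$$
Define $q>1$ by $q^p=(1+r)/(1-r)$. Then $q^{p-2k}=1/(1-r^2)$, so $q^k=1+r$.

*A recurrence.* Let $\sigma_l$ be the elementary symmetric polynomial of degree $l$, with $\sigma_0=1$ and $\sigma_{-1}=0$. The function $f=\sigma_k/\sigma_{k-1}$ of $p-1$ positive variables is symmetric and homogeneous of degree one. Each partial derivative has numerator $\sigma_{k-1}^2-\sigma_k\sigma_{k-2}$, evaluated at the other variables. This is nonnegative for positive variables by Newton's inequalities (Hardy et al., 1952, Section 2.22), so $f$ is nondecreasing in each variable.

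Let $A$ and $B$ be the values of $\sigma_k$ and $\sigma_{k-1}$ at $(q,\dots,q^{p-1})$. The identity $\sigma_k(q,\dots,q^p)=q^k\sigma_k(1,\dots,q^{p-1})$ reads $A+q^pB=(1+r)(A+B)$. Solving for $A/B$ gives
$$f(q,\dots,q^{p-1})=q^p. \tag{7}$$

Fix $\kappa\in(1,q)$ with $q^p/\kappa>(1+\rho)/(1-\rho)$. For large $c$, the integers $u_t=\lceil cq^t\rceil$, $1\le t\le p$, satisfy
$$cq^t\le u_t\le\kappa cq^t. \tag{8}$$
Extend the sequence by $u_{t+p}=f(u_{t+1},\dots,u_{t+p-1})$ for $t\ge1$. By (7), homogeneity, and monotonicity, (8) holds for all $t$. In particular, the sequence is strictly increasing, and
$$\frac{u_{t+p}}{u_t}\ge\frac{q^p}{\kappa}>\frac{1+\rho}{1-\rho}. \tag{9}$$

*The matrix.* Write $(1-\rho)/2=L/N$ with positive integers $L,N$. The examples are the triples $(S,a,b)$, where $S$ is a $k$-element subset of $\{1,\dots,p\}$, $a\in\{1,\dots,\prod_{j\in S}u_j\}$, and $b\in\mathbb Z/N\mathbb Z$. Band $j$ consists of the examples with $j\in S$. For each $l\in\mathbb Z/N\mathbb Z$, strip $l$ consists of those with $b\in\{l+1,\dots,l+L\}$.

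Equal coefficients on the strips give margin $\rho$. Under a distribution that makes both $S$ and $b$ uniform, strips have edge $\rho$ and bands have edge $1-2k/p<\rho$. By (2), the maximum margin is exactly $\rho$.

*The run.* Suppose only bands have been selected before iteration $t$. The weights do not depend on $b$, so each strip has edge $\rho$. Put $v_j=u_je^{2\lambda_{t,j}}$ for $1\le j\le p$, and let $\mathbf v_{-j}$ be this list with $v_j$ omitted. By (4), the examples with a given $S$ have total weight $N\prod_{j\in S}v_j$. Hence the edge $\gamma_j$ of band $j$ satisfies
$$\frac{1+\gamma_j}{1-\gamma_j}=\frac{N\sigma_k(\mathbf v_{-j})}{Nv_j\,\sigma_{k-1}(\mathbf v_{-j})}=\frac{f(\mathbf v_{-j})}{v_j}. \tag{10}$$
By monotonicity of $f$, a smaller $v_j$ gives a strictly larger edge. Selecting band $j$ multiplies $v_j$ by the ratio (10), and so replaces it with $f(\mathbf v_{-j})$.

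We claim that at iteration $t$ the $v_j$ are $u_t,\dots,u_{t+p-1}$ in some order. This holds at $t=1$. If it holds at $t$, the band with $v_j=u_t$ strictly beats the other bands, and by (9) and (10) it strictly beats the strips. It is selected, and $u_t$ is replaced by $u_{t+p}$, which proves the claim.

Adding negated classifiers would change neither the run nor the maximum margin. Negated strips have edge $-\rho$. For a negated band, (7) and (8) bound the ratio corresponding to (10) by $\kappa<q^p/\kappa$. All negated classifiers have negative edge under the distribution used above in (2).

Finally, let $S$ index $k$ bands with the largest coefficients. Applying (1) to an example with this $S$ gives $\mu(\boldsymbol\lambda_t)\le1-2k/p<\Upsilon(\rho)+\varepsilon$. ■
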